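# A Short Proof of the Convergence Bound for Stochastic L-BFGS with Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Huang combined variance-reduced stochastic L-BFGS with hard thresholding to learn sparse models. Their main theorem bounds the expected objective gap by a geometrically decaying term plus a residual. Its proof uses a variance bound, an expansion bound for hard thresholding, and recursions over two nested loops. In this paper, we prove the same inequality, with the same rate and constants, by completing one square and taking one convex combination. The proof relies on no external lemma and gives a smaller residual. It also shows that the original residual is already at least the initial gap, so the inequality alone does not certify progress. Two examples describe the limits of the statement.

## 1 Introduction

Sparse learning fits a model in which few parameters may be nonzero. For $n$ differentiable losses, the problem is

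$$\min_{\mathbf w\in\mathbb R^d}\ \mathcal F(\mathbf w)=\frac1n\sum_{i=1}^n f_i(\mathbf w)\qquad s.t.\ \|\mathbf w\|_0\le s .\tag{1}$$

A standard approach alternates a gradient step with hard thresholding [Blumensath and Davies, 2009; Jain *et al.*, 2014]. For large $n$, [Li *et al.*, 2016] and [Shen and Li, 2016] use the variance-reduced gradient of [Johnson and Zhang, 2013]. The method of [Gao and Huang, 2018] further multiplies this gradient by the stochastic L-BFGS matrix of [Moritz *et al.*, 2016].

The only proof we know of Theorem 1 of [Gao and Huang, 2018] is the original one. It imports three lemmas, which control the variance of the gradient, the expansion caused by thresholding, and the spectrum of the L-BFGS matrix. It then derives a one-step distance inequality, sums it over the inner loop with geometric weights, and iterates over the outer loop.

We show that none of these steps is needed. Our tool is the classical fact that strong convexity bounds the objective gap by the squared gradient norm [Polyak, 1963]; see also Lemma 5 of [Moritz *et al.*, 2016]. The closest earlier argument is in Section 1 of [Nguyen *et al.*, 2018], where this fact is combined with a bounded stochastic gradient to bound the gap uniformly. Our Lemma 1 is that computation restricted to sparse vectors. Our contribution is to observe that the theorem's own parameter conditions force its residual to dominate this uniform bound, and that the full inequality follows, even when the initial gap is negative.

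**Notation** We write $\|\mathbf w\|_0$ for the number of nonzero entries of $\mathbf w$ and $supp(\mathbf w)$ for their positions. The operator $\mathcal H(\mathbf w,s)$ keeps $s$ entries of largest magnitude and sets the rest to zero. The restriction of $\nabla\mathcal F$ to an index set $\mathcal S$ is $\nabla_{\mathcal S}\mathcal F$, and $\mathbf e_j$ is the $j$-th coordinate vector.

## 2 Stochastic L-BFGS with Hard Thresholding

This section recalls the method of [Gao and Huang, 2018].

**Algorithm 1.** Start from a feasible point $\tilde{\mathbf w}^{(-1)}$ and $H^{(0)}=\mathbf I$. For $k=0,1,2,\dots$:

1. Set $\mathbf w^{(0)}=\tilde{\mathbf w}=\tilde{\mathbf w}^{(k-1)}$.
2. For $t=0,\dots,m-1$, sample a mini-batch $\mathcal B$ with average loss $f_{\mathcal B}$ and compute
$$\mathbf v^{(t)}=\nabla f_{\mathcal B}(\mathbf w^{(t)})-\nabla f_{\mathcal B}(\tilde{\mathbf w})+\nabla\mathcal F(\tilde{\mathbf w}),\qquad \mathbf w^{(t+1)}=\mathcal H\big(\mathbf w^{(t)}-\eta H^{(r)}\mathbf v^{(t)},s\big).$$
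After the step $t=0$, and periodically thereafter, increase $r$ and rebuild $H^{(r)}$.
3. Draw the snapshot $\tilde{\mathbf w}^{(k)}$ at random from $\mathbf w^{(0)},\dots,\mathbf w^{(m-1)}$.

The matrix $H^{(r)}$ is built from stored pairs $(\mathbf s,\mathbf y)$, where $\mathbf s\neq\mathbf 0$ is a difference of averaged iterates and $\mathbf y$ is a sampled Hessian applied to $\mathbf s$. One starts from $(\mathbf s^T\mathbf y/\mathbf y^T\mathbf y)\mathbf I$ for the latest pair and applies, for each stored pair,

$$H\leftarrow(\mathbf I-\rho\,\mathbf s\mathbf y^T)^TH(\mathbf I-\rho\,\mathbf s\mathbf y^T)+\rho\,\mathbf s\mathbf s^T,\qquad\rho=1/\mathbf s^T\mathbf y .\tag{2}$$

In the original theorem, $\Gamma>0$ is an upper bound on the eigenvalues of $H^{(r)}$ for $r\ge1$. Our proof treats $\Gamma$ only as a number appearing in the hypotheses.

We use one property of Algorithm 1: **every snapshot has at most $s$ nonzero entries.** Indeed, a snapshot is either the starting point or an output of $\mathcal H(\cdot,s)$. The original analysis also needs a feasible start, since its Lemma 1 requires $\|\mathbf w^{(t)}\|_0\le s$ at $t=0$.

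## 3 Convergence Analysis

We first list the assumptions of [Gao and Huang, 2018] at the sparsity level $\tilde s=2s+s^*$ specified in their theorem. We abbreviate their $\lambda_{\tilde s},L_{\tilde s}>0$ to $\lambda,L$ and set $\kappa=L/\lambda$.

**Assumption 1.** *(Restricted Strong Convexity) Whenever $\|\mathbf u-\mathbf w\|_0\le\tilde s$,*

$$\mathcal F(\mathbf u)\ge\mathcal F(\mathbf w)+\nabla\mathcal F(\mathbf w)^T(\mathbf u-\mathbf w)+\frac\lambda2\|\mathbf u-\mathbf w\|_2^2 .\tag{3}$$

**Assumption 2.** *(Restricted Strong Smoothness) Whenever $\|\mathbf u-\mathbf w\|_0\le\tilde s$, each $f_i$ satisfies*

$$f_i(\mathbf u)\le f_i(\mathbf w)+\nabla f_i(\mathbf w)^T(\mathbf u-\mathbf w)+\frac L2\|\mathbf u-\mathbf w\|_2^2 .$$

**Assumption 3.** *(Bounded Gradient) For every $k\ge0$,*

$$E\Big[\frac1n\sum_{i=1}^n\|\nabla f_i(\tilde{\mathbf w}^{(k)})\|_2^2\Big]\le G^2 .$$

The original paper states the gradient bound without a range for $\mathbf w$ and applies it at all inner iterates. We require it only at the snapshots, which is weaker. In particular, we do not impose it on all of $\mathbb R^d$, where it would contradict Assumption 1 (compare [Nguyen *et al.*, 2018]).

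The theorem involves two constants $C_1,C_2$ and the quantities

$$a=6\eta\Gamma^2L,\qquad A=\frac{C_2-3\kappa(1+\eta)\eta}{6\kappa(1+\eta)^2},\qquad\beta=\Big(1+\frac{2\sqrt{s^*}}{\sqrt{s-s^*}}\Big)(1+\eta).$$

Note that $\beta-1\ge\eta$. The original statement asks for "valid" constants and leaves the meaning to its proof. That proof takes $0<C_2\le C_1<1/18$ and uses both of the following conditions.

- **(i) $A>0$.** Its Eq. (25) takes the logarithm of $C_2/\big(C_2-3\kappa(1+\eta)(\beta-1)\big)$. The denominator must be positive, and $\beta-1\ge\eta$ then gives $A>0$.
- **(ii) $\Gamma\ge1/2$.** Its Eq. (17) uses $\Gamma$ as a norm bound for both $H^{(r)}$ and $H^{(r)}-\mathbf I$, which forces $1\le2\Gamma$. This condition is also automatic if $\Gamma$ bounds $H^{(0)}=\mathbf I$.

We need only one of them. Thus we call the constants *valid* if $0<C_2\le C_1<1/18$ and **at least one** of (i) and (ii) holds. Section 4.1 shows that the inequality can fail when neither holds.

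One lemma suffices for the proof.

**Lemma 1.** *Under Assumptions 1 and 3, for every $k\ge0$ and every possibly random $\mathbf u$ with $\|\mathbf u\|_0\le s$,*

$$E[\mathcal F(\tilde{\mathbf w}^{(k)})-\mathcal F(\mathbf u)]\le\frac{G^2}{2\lambda}.$$

*Proof.* Put $\mathbf w=\tilde{\mathbf w}^{(k)}$, so that $\|\mathbf w-\mathbf u\|_0\le2s\le\tilde s$. Then

$$\mathcal F(\mathbf w)-\mathcal F(\mathbf u)\le\nabla\mathcal F(\mathbf w)^T(\mathbf w-\mathbf u)-\frac\lambda2\|\mathbf w-\mathbf u\|_2^2\le\frac{\|\nabla\mathcal F(\mathbf w)\|_2^2}{2\lambda}\le\frac1{2\lambda n}\sum_{i=1}^n\|\nabla f_i(\mathbf w)\|_2^2 .$$

The first step is Eq. (3), the second completes the square, and the third is Jensen's inequality. Now take expectations. □

We can now state and prove the main result.

**Theorem 1** (Theorem 1 of [Gao and Huang, 2018]). *Let Assumptions 1–3 hold, let $\|\mathbf w^*\|_0\le s^*$, and put $\tilde{\mathcal S}=supp(\mathcal H(\nabla\mathcal F(\mathbf w^*),2s))\cup supp(\mathbf w^*)$. With valid constants, let $\frac{C_2}{\Gamma^2L}\le\eta\le\frac{C_1}{\Gamma^2L}$ and $s\ge(1+1/A^2)s^*$, and let $m$ be such that*

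$$\theta=\frac a{1-a}+\frac{\beta^m(1+\eta)(\beta-1)}{\lambda\eta(1-a)(\beta^m-1)}<1 .\tag{4}$$

*Write $\Delta_k=E[\mathcal F(\tilde{\mathbf w}^{(k)})-\mathcal F(\mathbf w^*)]$. Then, for all $k>0$,*

$$\Delta_k\le\theta^k\Delta_0+\frac{3\eta\Gamma^2\|\nabla_{\tilde{\mathcal S}}\mathcal F(\mathbf w^*)\|_2^2+\Gamma^2G^2}{2(1-a)(1-\theta)} .\tag{5}$$

*Proof.* We have $0<a\le6C_1<1$, and hence $0<\theta<1$. Lemma 1 with $\mathbf u=\mathbf w^*$ and with $\mathbf u=\tilde{\mathbf w}^{(0)}$ gives

$$\Delta_k-\theta^k\Delta_0=(1-\theta^k)\,E[\mathcal F(\tilde{\mathbf w}^{(k)})-\mathcal F(\mathbf w^*)]+\theta^k\,E[\mathcal F(\tilde{\mathbf w}^{(k)})-\mathcal F(\tilde{\mathbf w}^{(0)})]\le\frac{G^2}{2\lambda}.\tag{6}$$

The residual in Eq. (5) is at least $\Gamma^2G^2/(2(1-\theta))$, so it remains to check that

$$\frac1\lambda\le\frac{\Gamma^2}{1-\theta}.\tag{7}$$

If $A>0$, then $3\eta L/\lambda<C_2\le\eta\Gamma^2L$. Thus $1/\lambda<\Gamma^2/3$, which implies Eq. (7).

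If $\Gamma\ge1/2$, note that the second term of Eq. (4) is at least $1/\lambda$, because $\beta-1\ge\eta$. Since $\theta(1-\theta)\le1/4\le\Gamma^2$, we get $1/\lambda\le\theta\le\Gamma^2/(1-\theta)$. □

**Remark 1.** *Eq. (6) is stronger than Eq. (5). When $A>0$, its residual is at most one third of the original one. The proof does not use Assumption 2, and it applies to any sequence of feasible points satisfying Assumption 3. Moreover, Lemma 1 at $k=0$ and Eq. (7) show that $\Delta_0$ is already at most the residual in Eq. (5). The theorem is therefore true, but it does not imply that the gap decreases.*

The estimation error bound follows just as directly. The argument is a sparse form of the initial-distance estimate in the appendix of [Rakhlin *et al.*, 2012].

**Corollary 1.** *Under the conditions of Theorem 1, for all $k\ge0$,*

$$E\|\tilde{\mathbf w}^{(k)}-\mathbf w^*\|_2\le\frac{G+\sqrt{\tilde s}\,\|\nabla\mathcal F(\mathbf w^*)\|_\infty}{\lambda}\le\sqrt{\frac{\Gamma^2}{\lambda(1-a)(1-\theta)}}\;G+\frac{\sqrt{\tilde s}}\lambda\|\nabla\mathcal F(\mathbf w^*)\|_\infty .$$

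*Proof.* Put $\mathbf w=\tilde{\mathbf w}^{(k)}$ and $\mathbf z=\mathbf w-\mathbf w^*$, so that $\|\mathbf z\|_1\le\sqrt{\tilde s}\|\mathbf z\|_2$. Apply Eq. (3) to $\mathbf w$ and $\mathbf w^*$ in both orders and add:

$$\lambda\|\mathbf z\|_2^2\le(\nabla\mathcal F(\mathbf w)-\nabla\mathcal F(\mathbf w^*))^T\mathbf z\le\big(\|\nabla\mathcal F(\mathbf w)\|_2+\sqrt{\tilde s}\,\|\nabla\mathcal F(\mathbf w^*)\|_\infty\big)\|\mathbf z\|_2 .$$

Jensen's inequality and Assumption 3 give $E\|\nabla\mathcal F(\mathbf w)\|_2\le G$, which proves the first bound. The second follows from Eq. (7). □

**Remark 2.** *This implies Corollary 1 of [Gao and Huang, 2018]. That bound has the same term in $G$ as our right-hand side, a larger coefficient on $\|\nabla\mathcal F(\mathbf w^*)\|_\infty$, and the additional term $\sqrt{2\theta^k\Delta_0/\lambda}$.*

## 4 Examples

The two examples below are not part of the proof. In both, $n=1$, $s^*=1$, $d>s$, and $\mathcal F(\mathbf w)=\frac\lambda2\|\mathbf w-\mathbf w^*\|_2^2$. Hence $L=\lambda$, $\nabla\mathcal F(\mathbf w^*)=\mathbf 0$, and $\mathbf v^{(t)}=\lambda(\mathbf w^{(t)}-\mathbf w^*)$.

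### 4.1 Invalid Constants

We show that conditions (i) and (ii) cannot both be dropped. Take an integer $\lambda\ge10$, set $\mathbf w^*=\mathbf e_1$, $m=2\lambda$ and $\eta=1/m$, and start at $\mathbf 0$.

Every stored pair has $\mathbf y=\lambda\mathbf s$, so Eq. (2) gives $H^{(r)}=\mathbf I/\lambda$ for $r\ge1$. Choose $\Gamma=1/\lambda$ and $C_1=C_2=1/(2\lambda^2)$. The step size condition holds, but $A<0$ and $\Gamma<1/2$. Take $s\ge1+1/A^2$ so large that $\beta\le1+2\eta$. Since $\beta^m\ge2$ and $a=3/\lambda^2$,

$$\theta\le\frac{a+4(1+\eta)/\lambda}{1-a}\le\frac5\lambda .$$

The first step multiplies $\mathbf w-\mathbf w^*$ by $1/2$, and each later step multiplies it by $1-1/m$. Thus $G=\lambda$ is admissible and $\Delta_0\le\lambda/2$. At $k=1$, the right side of Eq. (5) is therefore less than $4$.

However, fewer than $2m$ steps lead to $\tilde{\mathbf w}^{(1)}$, so

$$\|\tilde{\mathbf w}^{(1)}-\mathbf w^*\|_2\ge\tfrac12(1-1/m)^{2m}\ge\tfrac1{32}.$$

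This gives $\Delta_1\ge\lambda/2048$, and Eq. (5) fails for $\lambda=10^4$.

### 4.2 Sharpness of the Residual

The original proof uses the matrices $H^{(r)}$ only through their spectral bounds. We show that no argument of that kind can lower the residual $G^2/(2\lambda)$ in Eq. (6).

Take $\lambda=10$, $\Gamma=1$, $\eta=1/200$ and $C_1=C_2=1/20$. Both (i) and (ii) hold. As $s,m\to\infty$, we have $\theta\to0.4005/0.7<1$, so all parameter conditions hold for large $s$ and $m$. Define

$$\mathbf w_0=\mathbf e_1+\dots+\mathbf e_s,\qquad\mathbf w^*=\mathbf e_{s+1},\qquad\mathbf z=\mathbf w_0-\mathbf w^*,\qquad H=\frac12\Big(\mathbf I-\frac{\mathbf z\mathbf z^T}{\|\mathbf z\|_2^2}+\mathbf w^*\mathbf w^{*T}\Big).$$

The matrix $H$ is the average of two orthogonal projections. Their kernels meet only at $\mathbf 0$, because $\mathbf z^T\mathbf w^*=-1$. Hence $0\prec H\preceq\mathbf I$, and $H\mathbf z=-\mathbf w^*/2$.

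Run Algorithm 1 from $\mathbf w_0$ with this fixed $H$ in place of every $H^{(r)}$. Each step returns

$$\mathcal H(\mathbf w_0-\eta\lambda H\mathbf z,s)=\mathcal H(\mathbf w_0+\mathbf w^*/40,s)=\mathbf w_0 .$$

The iterates never move, so $G=\lambda\|\mathbf z\|_2$ is admissible and $\Delta_k=G^2/(2\lambda)$ for every $k$. Eq. (6) is therefore tight as $k\to\infty$. We do not claim that the L-BFGS update itself produces this matrix.

## 5 Conclusion

We proved the main theorem of [Gao and Huang, 2018], with its stated rate and constants, from restricted strong convexity, the gradient bound, and the sparsity of the snapshots. No variance estimate, thresholding estimate, or recursion is required. Whether Algorithm 1 admits a guarantee without a residual in $G$ is a separate question. By Section 4.2, proving one under these parameter conditions would require more than spectral bounds on the L-BFGS matrices.
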